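\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Sp{\mathbb{S}}
\def\EE{\mathbb{E}}
\def\NN{\mathcal{N}}
\def\LL{\mathcal{L}}
\def\m{\mathfrak{m}}
\def\s{\mathfrak{s}}
\def\fa{\mathfrak{a}}
\def\ii{\mathbf{i}}
\def\eps{\varepsilon}
\def\ol{\overline}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Exact convergence rates of the moment-HSOS hierarchy\\ for complex polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

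\begin{document}
\maketitle

\begin{abstract}
This paper determines the convergence rate of the moment-HSOS hierarchy for individual complex polynomial optimization problems with a sphere constraint, arbitrary further constraints, and nondegenerate minimizers. The rate is governed by the order $\nu$ to which the polarized objective vanishes on the Segre varieties of the minimizers. If $\nu$ is finite, the error at relaxation order $r$ is $\Theta(r^{1-\nu})$. Otherwise it is exponentially small, and an ideal membership test decides whether an exact certificate exists. For generic data of degree at least two, the error is therefore $\Theta(1/r)$, $e^{-\Theta(r)}$, or eventually zero, according as the number of active constraints is less than, equal to, or greater than the number of variables. When $\nu=2$, only equalities are active, and the feasible set satisfies a density condition, we also find the leading constant. It is given by a variational formula involving the Hessian of the objective and the Levi forms of the constraints.
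\end{abstract}

\section{Introduction}
Consider the complex polynomial optimization problem
\begin{equation}\label{cpop}
f_{\min}:=\begin{cases}
\inf\limits_{z\in\C^n}&f(z,\ol z)\\
\ \ \mathrm{s.t.}&g_i(z,\ol z)\ge0,\quad i=1,\ldots,m,\\
&h_j(z,\ol z)=0,\quad j=1,\ldots,l,
\end{cases}\tag{CPOP}
\end{equation}
where all polynomials are real-valued and $h_1=\|z\|^2-1$. One may pass to real variables and use Lasserre's moment-SOS hierarchy \cite{Las}. A cheaper option is the moment-HSOS hierarchy of Josz and Molzahn \cite{JM}, which uses only Hermitian sums of squares (HSOS). For real coefficients, Wang and Magron \cite{WM} reduced its cost further without changing its bounds. Convergence follows from the Positivstellensatz of D'Angelo and Putinar \cite{DP}, which extends \cite{Qui,CD}.

The loss of accuracy that comes with these savings has been unclear. Building on work of Marshall \cite{Mar}, Nie \cite{Nie} proved that Lasserre's hierarchy converges finitely under the standard optimality conditions, and hence generically. The corresponding question for the moment-HSOS hierarchy was raised in \cite{JM}. In the experiments of \cite{WM}, the hierarchy is exact on several problems with many constraints, but converges slowly on the Mordell inequality, which has only the sphere constraint.

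Earlier rate results mostly concern the sphere alone. For bihomogeneous objectives the error is $O(1/r)$ \cite{TY,CKMR}. The relaxation is then the ground state problem of a mean-field Bose gas, for which Bogoliubov theory gives the term of order $1/r$; see \cite{LNSS} for two-body interactions. For the related spectral hierarchy of \cite{LJ}, Blomenhofer and Laurent \cite{BL} disproved generic finite convergence and gave an example with error $\Omega(1/r^2)$. Wang \cite{Wang} obtained generic finite convergence on the sphere after adding further semidefinite blocks.

In this paper, we treat the unmodified hierarchy with general constraints and nondegenerate minimizers. We determine (1) the {\bf exact order of convergence} of each problem (Theorem \ref{thm:order}), and (2) the {\bf leading constant} when the order is $1/r$ and only equalities are active (Theorem \ref{thm:const}). With several constraints, this constant is no longer a single Bogoliubov energy. It is an optimum over a family of Levi forms, and the family is determined by the whole feasible set. For generic problems we obtain the three regimes of Table \ref{tab} (Theorem \ref{thm:gen}). By \cite[Theorem 3.3]{WM}, all results apply to the real moment-HSOS hierarchy as well. Finally, we explain the slow convergence on the Mordell inequality.

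\begin{table}[htbp]
\caption{Error at order $r$ for generic data of degree at least two (apart from $h_1$). Here $k$ is the least number of constraints active at a minimizer, including the sphere.}\label{tab}
\renewcommand\arraystretch{1.3}\centering
\begin{tabular}{c|c|c|c}
&$k<n$&$k=n\ge2$&$k>n$\\\hline
moment-SOS \cite{Nie}&eventually $0$&eventually $0$&eventually $0$\\\hline
moment-HSOS&$\Theta(1/r)$&$e^{-\Theta(r)}$&eventually $0$
\end{tabular}
\end{table}

Several ideas in the proofs come from earlier work. Polarization along Segre varieties is a known obstruction to HSOS representations \cite{DA,PS}, and our lower bounds make it quantitative. Exact certificates are produced by the pure state method of \cite{BSS}. We also use Reznick's kernel \cite{Rez} and the description of Gaussian states by uncertainty relations \cite{Hol}.

\section{Notation and preliminaries}
Let $R=\C[z,\ol z]$, and let $R^{\rm c}$ be its subring of real-valued polynomials. The \emph{degree} of $F\in R$ is the larger of its degrees in $z$ and in $\ol z$. For $x\in\C^n$ we write $F(x)=F(x,\ol x)$ and
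\[F^x(z):=F(z,\ol x)\in\C[z].\]
The maximal ideal of $x$ in $\C[z]$ is $\m_x$. The complex linear part of $dF(x)$ is $\partial F(x)$. Let $\Sp$ be the unit sphere, $K\ne\emptyset$ the feasible set, and $Z$ the set of minimizers. We put $g_0=1$ and
\[K^\circ:=\{y\in K\mid \text{all }g_i(y)>0,\text{ and }\partial h_1(y),\ldots,\partial h_l(y)\text{ are independent over }\C\}.\]
We normalize $f_{\min}=0$. Positive constants $c,C$ may change from line to line and never depend on the relaxation order. For standard facts from potential theory we refer to \cite{Kli,Ran}.

\subsection{The moment-HSOS hierarchy}
An HSOS is a polynomial $\sigma=\|P\|^2$, where $P$ is a vector with entries in $\C[z]$. It satisfies
\begin{equation}\label{cs}
|\sigma(z,\ol x)|^2\le\sigma(z)\sigma(x).
\end{equation}
Let $M_r$ be the cone of all sums $\sum_{i=0}^m\sigma_ig_i+\sum_j\tau_jh_j$, where $\sigma_i$ is an HSOS, $\tau_j\in R^{\rm c}$, and each summand has degree at most $r$. Let $S_r$ be the same cone for the constraint $h_1$ alone. Put $M=\bigcup_rM_r$ and $S=\bigcup_rS_r$. We have $S_rS_s\subseteq S_{r+s}$ and $S_rM_s\subseteq M_{r+s}$. The \emph{error} of the hierarchy is
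\[\eps_r:=\inf\{\eps\mid f+\eps\in M_r\}.\]
The moment relaxation has the same error, because $1$ is an interior point of $M_r$ among the polynomials of degree at most $r$. All estimates for $\eps_r$ are meant for large $r$.

The following lemma is proved by the method of \cite{Rez}.

\begin{lemma}\label{lem:sphere}
For every $d$ there is $C$ such that $G+C/r\in S_r$ whenever $r\ge C$, $\deg G\le d$, and $0\le G\le1$ on $\Sp$. In particular, $S$ contains every polynomial that is positive on $\Sp$.
\end{lemma}
\begin{proof}
Let $\mathcal T_rF(z)=c_r\int_\Sp\|z+y\|^{2r}F(y)\,dy$, normalized by $\mathcal T_r1=1$ on $\Sp$. This operator commutes with $O(2n)$, so it acts by a scalar on each space of spherical harmonics. The scalar is $1+O(1/r)$, since the kernel is symmetric about $z$ and has second moment $O(1/r)$. Hence $\mathcal T_r^{-1}G+C/r\ge0$ on $\Sp$. Its image under $\mathcal T_r$ is an HSOS of degree at most $r$ that agrees with $G+C/r$ on $\Sp$, and thus modulo $h_1$.
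\end{proof}

\subsection{Nondegenerate minimizers and the contact order}
For $x\in K$, let $\psi_1,\ldots,\psi_k$ be the active constraints, that is, all $h_j$ and those $g_i$ that vanish at $x$. Let $\NN_x$ be their zero set near $x$; it lies in $K$. Put
\[T_x=\bigcap_i\ker d\psi_i(x),\qquad H_x=\bigcap_i\ker\partial\psi_i(x)=T_x\cap\ii T_x.\]
We call $x\in Z$ \emph{nondegenerate} if the following conditions hold.
\begin{enumerate}
\item[(A1)] The $d\psi_i(x)$ are independent over $\R$. Thus $df(x)=\sum_i\lambda_id\psi_i(x)$ with unique $\lambda_i\in\R$.
\item[(A2)] The multipliers $\lambda_i$ of the active inequalities are positive.
\item[(A3)] The quadratic part $q_x$ of $\LL:=f-\sum_i\lambda_i\psi_i$ at $x$ is positive definite on $T_x$.
\item[(A4)] The forms $\partial\psi_i(x)$ have rank $\min\{k,n\}$ over $\C$.
\end{enumerate}
Conditions (A1)--(A3) are those of \cite{Nie}. If they hold at all minimizers, then $Z$ is finite and $f\ge c\dist(\cdot,Z)^2$ on $K$.

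The \emph{Segre ideal} and the \emph{contact order} at $x\in Z$ are
\[\s_x:=(\psi_1^x,\ldots,\psi_k^x)\subseteq\C[z],\qquad
\nu_x:=\sup\{\mu\mid f^x\in\s_x+\m_x^\mu\}.\]
The zero set of $\s_x$ is the \emph{Segre variety}. If the $\partial\psi_i(x)$ have rank $n$, then $\nu_x=\infty$. If they are independent and $k<n$, the Segre variety is a manifold near $x$ with tangent space $H_x$, and $\nu_x$ is the vanishing order of $f^x$ on it. On this manifold $f^x=\LL^x$. Therefore $\nu_x\ge2$, and
\begin{equation}\label{herm}
\nu_x\ge3\iff q_x|_{H_x}\text{ is a Hermitian form}.
\end{equation}

\section{The order of convergence}
Our first main result is the following.

\begin{theorem}\label{thm:order}
Suppose that all minimizers of \eqref{cpop} are nondegenerate, and let $\nu=\min_{x\in Z}\nu_x$.
\begin{enumerate}[(1)]
\item If $\nu<\infty$, then $c\,r^{1-\nu}\le\eps_r\le C\,r^{1-\nu}$.
\item If $\nu=\infty$ and $f^x\notin\s_x$ for some $x\in Z$, then $f\notin M$ and $\eps_r\le e^{-cr}$. If moreover $K^\circ\ne\emptyset$, then $\eps_r\ge e^{-Cr}$.
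\item If $f^x\in\s_x$ for all $x\in Z$, then $f\in M$, and so $\eps_r=0$ for large $r$.
\end{enumerate}
\end{theorem}
Note that $K^\circ\ne\emptyset$ as soon as some minimizer has at most $n$ active constraints.

\subsection{Lower bounds}
We begin with a growth estimate for polynomials.

\begin{lemma}\label{lem:growth}
Let $x\in K$, and suppose that the $\partial\psi_i(x)$ are independent. Fix a small neighborhood $U$ of $x$. Let $P$ be a vector of holomorphic polynomials of degree at most $r$.
\begin{enumerate}[(a)]
\item On any fixed bounded set, $\|P\|\le e^{Cr}\sup_{\NN_x\cap U}\|P\|$.
\item If $\|P(y)\|\le1+\sqrt r\|y-x\|$ on $\NN_x\cap U$, then on a fixed neighborhood of $x$,
\[\|P(z)\|\le C(1+\sqrt r\|z-x\|)\,e^{Cr\dist(z,\NN_x)}.\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $T_x+\ii T_x=\C^n$, there is a real analytic parametrization of $\NN_x$ whose first $n$ coordinate directions span $\C^n$ over $\C$. Complexify these $n$ variables. For $y\in\NN_x$ near $x$, this gives biholomorphisms $\Phi_y$ from the unit polydisc onto neighborhoods of $y$. They send $0$ to $y$ and real points into $\NN_x\cap U$, and they are uniformly bi-Lipschitz. The image of a real cube is not pluripolar, so (a) is the Bernstein--Walsh inequality.

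For (b), let $y\in\NN_x$ be nearest to $z$, and write $z=\Phi_y(\zeta^0)$. Then $\|\zeta^0\|\le C\dist(z,\NN_x)$. Put
\[G(\zeta)=P(\Phi_y(\zeta))\prod_{j=1}^n\frac{\sin\bigl(\sqrt r(\zeta_j-\re\zeta_j^0)\bigr)}{\sqrt r(\zeta_j-\re\zeta_j^0)}.\]
At real points, $\|G\|\le a:=C(1+\sqrt r\|z-x\|)$. On the polydisc, $\|G\|\le e^{Cr}$ by (a). The two-constants theorem on half-discs, applied to one variable at a time, gives $\|G(\zeta^0)\|\le ae^{Cr\|\im\zeta^0\|}$. Finally, $\|P(z)\|\le\|G(\zeta^0)\|$.
\end{proof}

The next proposition requires neither (A2) nor (A3), and $Z$ may be infinite.

\begin{proposition}\label{prop:lower}
Let $x\in Z$.
\begin{enumerate}[(a)]
\item If the $\partial\psi_i(x)$ are independent and $\nu_x<\infty$, then $\eps_r\ge c\,r^{1-\nu_x}$.
\item If $f^x\notin\s_x$, then $f\notin M$. If also $K^\circ\neq\emptyset$, then $\eps_r\ge e^{-Cr}$.
\end{enumerate}
\end{proposition}
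\begin{proof}
Take a representation of $f+\eps$ in $M_r$, and let $I=\{i\ge0\mid g_i(x)>0\}$. Substituting $\ol x$ for $\ol z$ gives
\begin{equation}\label{polar}
f^x+\eps\equiv\sum_{i\in I}\sigma_i^xg_i^x\pmod{\s_x},\qquad\sigma_i(x)\le C\eps\quad(i\in I).
\end{equation}

(a) We may assume $\eps\le1/r$. On $\NN_x$ near $x$ we have $\sigma_i(y)\le C(1/r+\|y-x\|^2)$ for $i\in I$. Choose $z$ on the Segre variety with $\|z-x\|\le r^{-1/2}$ and $|f^x(z)|\ge cr^{-\nu_x/2}$. Since $\psi_i(z)=2\re\psi_i^x(z)+O(\|z-x\|^2)$, we have $\dist(z,\NN_x)\le C/r$. Lemma \ref{lem:growth}(b) gives $\sigma_i(z)\le C/r$. By \eqref{cs} and \eqref{polar},
\[cr^{-\nu_x/2}\le\eps+C\sqrt{\eps/r}\le C\sqrt{\eps/r},\]
which is the claim.

(b) If $\eps=0$, then \eqref{cs} and \eqref{polar} give $f^x\in\s_x$. Hence $f\notin M$. Now let $\eps\le1$ and $K^\circ\neq\emptyset$. The $\sigma_i$ are bounded on $K$ near a point of $K^\circ$. By Lemma \ref{lem:growth}(a), \eqref{cs} and Cauchy's estimates, the coefficients of $\sigma_i^x$, $i\in I$, are at most $e^{Cr}\sqrt\eps$. By Krull's intersection theorem, some ideal $\mathfrak q\supseteq\s_x$ of finite codimension does not contain $f^x$. Fix a submultiplicative norm on $\C[z]/\mathfrak q$. The class of $z^\alpha$ has norm at most $C^{1+|\alpha|}$, so \eqref{polar} gives $c\le\eps+e^{Cr}\sqrt\eps$.
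\end{proof}

\subsection{Exact certificates}
For the rest of this section, all minimizers are nondegenerate. Let $\fa_i\subseteq\C[z]$ be the vanishing ideal of $\{x\in Z\mid g_i(x)>0\}$, and let $\fa=\fa_0$. Define ideals of $R$ by
\[J=\bigl(h_1,\ldots,h_l,\ g_ip\ol{p'}:\ 0\le i\le m,\ p,p'\in\fa_i\bigr),\qquad
J_x=\bigl(\psi_1,\ldots,\psi_k,\ p\ol{p'}:\ p,p'\in\m_x\bigr).\]
Let $t=\sum|p|^2$, where $p$ runs over generators of $\fa$, scaled so that $t<1$ on $\Sp$. Then $t\in J$, and $t$ is comparable to $\dist(\cdot,Z)^2$ on $\Sp$.

\begin{lemma}\label{lem:ideal}
For every integer $2\le\mu\le\nu$ we have $f\in J+\fa^\mu R+\ol\fa^\mu R$. If $f^x\in\s_x$ for all $x\in Z$, then $f\in J$.
\end{lemma}
\begin{proof}
Fix $x\in Z$. Condition (A4) implies $\s_x\cap\m_x^2=\m_x\s_x$. Indeed, if the $\partial\psi_i(x)$ are independent, then $\sum a_i\psi_i^x\in\m_x^2$ forces $a_i(x)=0$. If they have rank $n$, then $\s_x=\m_x$ locally at $x$, and the identity is trivial locally at every other point.

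We have $\LL^x\in\m_x^2\cap(\s_x+\m_x^\mu)$, so $\LL^x\in\m_x\s_x+\m_x^\mu$. Also $\m_x\s_x\subseteq J_x$, because $\psi_i-\psi_i^x\in\ol\m_xR$. Since $f\equiv\LL^x+\ol{\LL^x}$ modulo $J_x$, we get
\begin{equation}\label{local}
f\in J_x+\m_x^\mu R+\ol\m_x^\mu R.
\end{equation}

Now regard $z,\ol z$ as independent coordinates on $\C^{2n}$. The zero set of $J$ lies in the union of the sets
\[W_x=\{h_1=0\}\cap(\{z=x\}\cup\{\ol z=\ol x\}),\qquad x\in Z.\]
These sets are disjoint, since $\langle x,y\rangle\ne1$ for distinct $x,y\in\Sp$. At a point of $W_x$, the ideals $\m_yR$ and $\ol\m_yR$ with $y\ne x$ therefore localize to the unit ideal. So $J,\fa R,\ol\fa R$ have the same localizations there as $J_x,\m_xR,\ol\m_xR$. Ideal membership is local, so \eqref{local} gives the first claim. The second is proved in the same way, with the $\mu$th powers replaced by $0$.
\end{proof}

\begin{proposition}\label{prop:cert}
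Let $F\in J\cap R^{\rm c}$ vanish on $Z$ and be positive on $K\setminus Z$. If {\rm(A1)--(A3)} hold for $F$ at each point of $Z$, then $F\in M$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:sphere}, the semiring $S$ is archimedean, that is, $R^{\rm c}=\R+S$. By polarization, the ideal $J^{\rm c}=J\cap R^{\rm c}$ is generated by finitely many elements of $M$. Their sum is then an order unit of $(J^{\rm c},M\cap J^{\rm c})$. In this situation \cite[Theorem 2.5 and Proposition 4.1]{BSS} give the following criterion. We have $F\in M$ provided that $\Lambda(F)>0$ for every nonzero linear functional $\Lambda$ on $J^{\rm c}$ which is nonnegative on $M\cap J^{\rm c}$ and satisfies, for some $x\in\Sp$,
\begin{equation}\label{mult}
\Lambda(ab)=a(x)\Lambda(b)\qquad(a\in R^{\rm c},\ b\in J^{\rm c}).
\end{equation}

First suppose $x\notin Z$. Computing $\Lambda(tb)$ in two ways shows that $\Lambda(b)=b(x)\Lambda(t)/t(x)$, with $\Lambda(t)>0$. Since $g_it$ and $\pm h_j$ lie in $M\cap J$, we have $x\in K$. Thus $\Lambda(F)>0$.

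Now suppose $x\in Z$. Choose $e\in\C[z]$ equal to $1$ at $x$ and to $0$ on the rest of $Z$. Complexify $\Lambda$ and extend it to $J_x$ by $b\mapsto\Lambda(|e|^2b)$. The extension satisfies \eqref{mult} and is nonnegative on $M\cap J_x$. In particular, $P(\alpha,\beta)=\Lambda(\alpha\ol\beta)$ is a positive semidefinite Hermitian form on the complex linear forms in $u=z-x$.

Write $\psi_i=e_i+\ol e_i$ with $e_i\in\m_xR$. The identity
\[e_i\ol e_j-e_j\ol e_i=e_i\psi_j-e_j\psi_i\]
and \eqref{mult} show that $P(\partial\psi_i(x),\partial\psi_j(x))$ is real. Vectors with a real Gram matrix have purely imaginary coordinates in a suitable orthonormal basis. Hence $P(\alpha,\beta)=\sum_s\alpha(v_s)\ol{\beta(v_s)}$ for vectors $v_s$ with $\re\partial\psi_i(x)(v_s)=0$ for all $i$. This means $v_s\in T_x$.

Since $J\subseteq J_x$, we can write $F=\sum_ia_i\psi_i+u^*Au$, with $a_i\in R^{\rm c}$ and $A$ a Hermitian polynomial matrix. Differentiating gives $a_i(x)=\lambda_i$. Restricting to $\NN_x$ gives $v^*A(x)v=q_x(v)$ on $T_x$. Here $\lambda_i$ and $q_x$ refer to $F$. Therefore
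\[\Lambda(F)=\sum_i\lambda_i\Lambda(\psi_i)+\sum_sq_x(v_s).\]
We have $\Lambda(h_j)=0$, and all other terms are nonnegative. If they all vanish, then (A2) and (A3) force $\Lambda$ to vanish on the generators of $J_x$. This contradicts $\Lambda\ne0$.
\end{proof}

\subsection{Upper bounds}
We can now finish the proof.

\begin{proof}[Proof of Theorem \ref{thm:order}]
The lower bounds and the assertion $f\notin M$ are in Proposition \ref{prop:lower}. Part (3) follows from Lemma \ref{lem:ideal} and Proposition \ref{prop:cert}. Three upper bounds remain.

\emph{The case $\nu=\infty$.} By Lemma \ref{lem:ideal} and Krull's theorem, $f$ lies in $J$ locally at $(x,\ol x)$ for every $x\in\Sp$. So the ideal $(J:f)$ has no zero on $\Sp$. Summing the squared moduli of its generators and scaling, we find $u\in R^{\rm c}$ with $uf\in J$ and $0<u<1$ on $\Sp$. By Proposition \ref{prop:cert}, $uf\in M$. Put $v=1-u\in S$, and choose $\kappa<1$ and $C$ with $\kappa-v,\ f+C\in S$. Then
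\[f+C\kappa^j=(1+v+\cdots+v^{j-1})uf+v^j(f+C)+C(\kappa^j-v^j)\in M_{O(j)}.\]

\emph{The case $3\le\nu<\infty$.} HSOS polynomials span $R$ over $\C$. So Lemma \ref{lem:ideal} gives $f-\phi\in J$, where $\phi$ is a finite sum of terms $\sigma\re p$ with $\sigma$ an HSOS and $p\in\fa^\nu$. Write $a\preceq b$ for $b-a\in S$. We have $\sigma\preceq C$, $|p|^2\preceq Ct^\nu$, and $-2\re p\preceq\beta+|p|^2/\beta$ for $\beta>0$. Thus
\begin{equation}\label{phi}
-\phi\preceq C(\beta+t^\nu/\beta),
\end{equation}
with constant and degree independent of $\beta$.

Let $\rho=1-t\in S$. The binomial expansion of $(\rho+t)^{j+\mu}=1$ gives $\rho^jt^\mu\preceq\mu!\,j^{-\mu}$. Fix $\delta>0$ with $f\ge4\delta t$ on $K$. Apply \eqref{phi} first with $\beta=j^{-\nu/2}$, and then with $\beta$ a large multiple of $s^{1-\nu}$. We obtain
\[-\rho^jt\phi\preceq Cj^{-\nu/2}t,\qquad-\rho^s\phi\preceq Cs^{1-\nu}+\delta t,\]
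in degrees $O(j)$ and $O(s)$. Now $\rho^{j_0}=\rho^s+\sum_{j=j_0}^{s-1}\rho^jt$, and $\sum_jj^{-\nu/2}$ converges. So for a large fixed $j_0$ and all $s>j_0$,
\begin{equation}\label{tail}
\rho^{j_0}\phi+2\delta t+Cs^{1-\nu}\in S_{O(s)}.
\end{equation}
Since $|\phi|\le Ct^{\nu/2}$ on $\Sp$, we may also assume $|\rho^{j_0}\phi|\le\delta t$ there. The polynomial $F=f-\rho^{j_0}\phi-2\delta t$ lies in $J$, because $t$ divides $1-\rho^{j_0}$. It satisfies $F\ge\delta t$ on $K$ and has the same multipliers as $f$. By Proposition \ref{prop:cert}, $F\in M$. Adding \eqref{tail} gives $\eps_r\le Cr^{1-\nu}$.

\emph{The case $\nu=2$.} Regard the real and imaginary parts of $z$ as new complex variables $v\in\C^{2n}$. Impose $\im v=0$ and $\|v\|^2=1$, and write the remaining data as polynomials in $\re v$. The minimizers of the new problem are nondegenerate, and its Segre ideals are maximal. Applying (3) and restricting to real $v$ gives $f=\sum_iG_ig_i+\sum_j\tau_jh_j$ with nonnegative $G_i\in R^{\rm c}$. By Lemma \ref{lem:sphere}, $G_i+C/r\in S_r$ and $C-g_i\in S$. Hence $\eps_r\le C/r$.
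\end{proof}

\section{The leading constant}
Let $x$ be a nondegenerate minimizer at which no inequality is active, and suppose $l<n$. For $\xi\in\R^l$, define the \emph{Levi form}
\[L_\xi(w)=\sum_{j=1}^l\xi_j\sum_{a,b}\frac{\partial^2h_j}{\partial z_a\partial\ol z_b}(x)\,w_a\ol w_b,\qquad w\in H_x.\]
We say that $p\in\C[z]$ \emph{peaks} at $x$ if $p(x)=1$ and $|p|\le1$ on $K$. If $D\ge\max\{1,\deg p\}$ is an integer, the Lagrange condition gives
\[\partial p(x)=D\sum_j\xi_j\,\partial h_j(x)\quad\text{with }\xi\in\R^l.\]
Let $\Xi_x$ be the set of all $\xi$ obtained in this way. Taking products shows that it is closed under rational convex combinations. It is bounded, by Lemma \ref{lem:growth}(b) and Cauchy's estimates. The choice $p=\langle z,x\rangle$ gives $e_1\in\Xi_x$, with $L_{e_1}=\|\cdot\|^2$. On $K$ we have $-\log|p|^2=D\sum_j\xi_jh_j-\log|p|^2$, and $\log|p|^2$ is pluriharmonic near $x$. So $DL_\xi$ is the Hermitian part, on $H_x$, of the quadratic term of $-\log|p|^2$ along $K$. In particular $L_\xi\succeq0$.

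For a complex linear form $b$ and a Hermitian form $L\succeq0$, let $\|b\|_L^2=\inf\{C\ge0\mid|b|^2\le CL\}$. For a positive semidefinite real quadratic form $q$ on $H_x$, define
\begin{equation}\label{energy}
E_x(q):=\inf\Bigl\{\sum_i\|b_i\|^2_{L_{\xi^i}}\Bigm|q=\sum_i|a_i+\ol{b_i}|^2,\ \ \xi^i\in\Xi_x\Bigr\}.
\end{equation}
The sums are finite, and $a_i,b_i$ are complex linear forms on $H_x$. Taking $a_i=b_i$ and $\xi^i=e_1$ shows that $E_x$ is finite. It is sublinear, and hence continuous at positive definite forms.

\begin{theorem}\label{thm:const}
Suppose that all minimizers are nondegenerate, that $\nu=2$, and that $K^\circ$ is dense in $K$. Suppose that no inequality is active at the minimizers with $\nu_x=2$. Then
\[\lim_{r\to\infty}r\,\eps_r=\max_{x\in Z,\ \nu_x=2}E_x(q_x|_{H_x}).\]
\end{theorem}

The density condition holds, for instance, if at every point of $K$ the $d\psi_i$ are independent over $\R$ and the $\partial h_j$ are independent over $\C$.

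In the proof, $x$ is a minimizer with $\nu_x=2$. We now write $t=\|z-x\|^2$ and $\varpi_0=(1+\langle z,x\rangle)/2$, so that $|\varpi_0|^2\le1-t/4$ on $\Sp$. Linear and quadratic forms are evaluated at $z-x$.

\subsection{The upper bound}
Write $F\approx G$ if $F-G=O(t^{3/2})$ on $K$. A quadratic form on $T_x$ may be extended to $\C^n$ in any way without affecting this relation. By \eqref{herm} and Theorem \ref{thm:order},
\begin{equation}\label{star}
F\approx\gamma t\ \text{ with }\gamma>0\quad\Longrightarrow\quad F+Ct^2+Cs^{-2}\in M_s\ \text{ for all large }s.
\end{equation}
The term $Ct^2$ makes $x$ the only minimizer. It can be omitted if $F>0$ on $K\setminus\{x\}$.

\begin{lemma}\label{lem:unc}
Let $\lambda:T_x\to\C$ be real linear, with $\lambda=a+\ol b$ on $H_x$. Let $\xi\in\Xi_x$ satisfy $\|b\|_{L_\xi}<\infty$, and let $\delta>0$. Then there is a nonnegative polynomial $G\approx|\lambda|^2+\delta t$ such that $G+(\|b\|^2_{L_\xi}+\delta)/r\in M_r$ for all large $r$.
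\end{lemma}
\begin{proof}
We choose, in this order, a large integer $D$, a small $\gamma>0$, a small $\theta\in(0,1/4)$, and a large integer $\mu$.

\emph{Step 1: an HSOS that is nearly constant on $K$ near $x$.} Take a high power of a peak polynomial that gives $\xi$, and multiply it by $\varpi_0$. The result $p$ has degree at most $D$ and satisfies $|p|^2\le e^{-t/4}$ on $K$. Moreover $-\log|p|^2\approx A$, where the Hermitian part of $A$ on $H_x$ is $(D-1)L_\xi+\frac12\|\cdot\|^2$. Write
\[A-\theta\|\cdot\|^2=\sum_{i=1}^{2n}(\re\ell_i)^2\quad\text{on }T_x,\]
with complex linear forms $\ell_i$ on $\C^n$ that are bounded independently of $\theta$. The Hermitian form $B=\frac12\sum_i|\ell_i|^2$ satisfies $B\succeq(D-1)L_\xi+\frac14\|\cdot\|^2$ on $H_x$. Consider
\[|p|^{2\mu}\prod_i\cosh\bigl(\sqrt{2\mu}\re\ell_i\bigr)
=|p|^{2\mu}\prod_i\tfrac12\Bigl(\bigl|e^{\sqrt{\mu/2}\,\ell_i}\bigr|^2+\bigl|e^{-\sqrt{\mu/2}\,\ell_i}\bigr|^2\Bigr).\]
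Since $\cosh y\le e^{y^2/2}$, this is at most $e^{-\mu\theta t/2}$ on a neighborhood of $x$ in $K$ that is independent of $\mu$. On the rest of $K$ it is at most $e^{-c\mu+C\sqrt\mu}$. Replace each exponential by its Taylor polynomial of degree $\lfloor\mu^{2/3}\rfloor$. On $K$, this changes the function by a factor $1+o(1)t^{3/2}$ as $\mu\to\infty$. For large $\mu$ we obtain an HSOS $\rho$ with
\[\deg\rho\le D':=\mu(D+1),\quad\rho<1\text{ on }K\setminus\{x\},\quad1-\rho\approx\mu\theta t,\quad\partial\ol\partial\log\rho(x)=\mu B.\]

\emph{Step 2: an HSOS identity.} Let $X\in H_x$ be such that $\beta:=B(\cdot,\ol X)$ equals $b$ on $H_x$. Then $B(X,\ol X)\le\|b\|_{L_\xi}^2/(D-1)$. The map $\lambda-\ol\beta$ on $T_x$ is complex linear on $H_x$. It therefore extends to a complex linear form $\alpha$ on $T_x+\ii T_x=\C^n$. Put $G_0=|\alpha+\ol\beta|^2\approx|\lambda|^2$. The forms $\alpha,\beta$ are bounded independently of $\theta$ and $\mu$. By Lemma \ref{lem:sphere},
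\[G_0+C_0/s\in S_s\quad\text{for large $s$, with $C_0$ independent of $\theta$ and $\mu$}.\]

Let $\partial_X$ be the holomorphic derivative in the direction $X$. We have $\partial_X\rho(x)=0$, and the antiholomorphic linear part of $\partial_X\rho$ is $\mu\ol\beta$. Choose a complex linear form $u$ with $u\rho+\partial_X\rho/\mu=\alpha+\ol\beta+O(t)$, and put
\[G_1=|u\rho+\partial_X\rho/\mu|^2,\qquad G_2=\bigl(\rho\,\partial_X\ol\partial_X\rho-|\partial_X\rho|^2\bigr)/\mu^2.\]
Then $G_1\approx G_0$. The polynomial $G_2$ is an HSOS by Lagrange's identity, and $G_2(x)=B(X,\ol X)/\mu$. If $\rho^j=\|P\|^2$, direct expansion gives
\begin{equation}\label{ident}
\rho^{j-2}(G_1+G_2/j)=\bigl\|uP+\partial_XP/(\mu j)\bigr\|^2.
\end{equation}

\emph{Step 3: removing the weight.} Let $s=\lfloor\gamma r\rfloor$ and $j=\lfloor(1-2\gamma)r/D'\rfloor$. By \eqref{star}, there are HSOS polynomials
\[\rho_s=\rho/(1+Cs^{-2}),\qquad\Phi=\gamma t+Ct^2+Cs^{-2},\qquad\Psi=2\mu\theta t+Ct^2+Cs^{-2}\]
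such that $1-\rho_s$, $G_0-G_1+\Phi$ and $\Psi-(1-\rho_s)$ lie in $M_s$. In particular, $1-\rho_s^i\in M_{iD'+s}$. Put $\omega=\rho_s^{j-2}$. By \eqref{ident}, every term on the right of the following two identities lies in $M_r$ for large $r$:
\begin{align*}
G_0+\Phi+\frac{G_2}j+\frac{C_0}s(1-\omega)&=\omega\Bigl(G_1+\frac{G_2}j\Bigr)+\omega(G_0-G_1+\Phi)\\
&\qquad+(1-\omega)\Bigl(G_0+\frac{C_0}s+\Phi+\frac{G_2}j\Bigr),\\
j\Psi-(1-\omega)&=2\Psi+\sum_{i=0}^{j-3}\Bigl((1-\rho_s^i)\Psi+\rho_s^i(\Psi-1+\rho_s)\Bigr).
\end{align*}
Hence $G_0+\Phi+G_2/j+(C_0j/s)\Psi\in M_r$. The coefficient of $t$ in $(C_0j/s)\Psi$ is at most $2C_0\theta/\gamma$. We choose $\theta$ so that this is at most $\gamma$. Also $G_2(x)+\gamma/D'+Ct^2-G_2$ is positive on $\Sp$ for large $C$, so it lies in $S$. Altogether,
\[G_0+2\gamma t+Ct^2+\frac{1+o(1)}{(1-2\gamma)r}\Bigl(\frac{D+1}{D-1}\|b\|_{L_\xi}^2+\gamma\Bigr)\in M_r.\]
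For $D$ large and $\gamma$ small, $G=G_0+\delta t+Ct^2$ has the required properties.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:const}]
Fix $E$ larger than the stated maximum, and let $\delta>0$ be small. For each $x$ with $\nu_x=2$, put $q'=q_x-2\delta\|\cdot\|^2$ on $T_x$. Let $\Pi:T_x\to H_x$ be the $q'$-orthogonal projection. Choose a decomposition \eqref{energy} of $q'|_{H_x}$ with cost less than $E$. Apply Lemma \ref{lem:unc} to the forms $(a_i+\ol{b_i})\circ\Pi$ and add the results. This gives a nonnegative polynomial $G_x$ with
\[G_x\approx q'\circ\Pi+\delta t,\qquad G_x+E/r\in M_r\quad\text{for large }r.\]
The quadratic term of $f-G_x$ along $K$ is at least $\delta\|\cdot\|^2$ on $T_x$, with equality on $H_x$.

Choose $e_x\in\C[z]$ with $e_x(x)=1$, vanishing to order two at the other minimizers. Let $w_x=|e_x\varpi_0^N|^2$, where $\varpi_0$ is taken at $x$. On a small fixed neighborhood of $x$ in $K$, we have $w_xG_x\le(1-c)f$ for all $N$. On the rest of $K$, we have $w_xG_x\le Ce^{-cN}f$. So for large $N$, the polynomial $F=f-\sum_xw_xG_x$ is at least $cf$ on $K$, and $\sum_xw_x<1+\delta$ on $\Sp$.

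The minimizers of $F$ are nondegenerate, and by \eqref{herm} their contact orders are at least three. Theorem \ref{thm:order} gives $F+Cr^{-2}\in M_r$. Adding $\sum_xw_x(G_x+E/r)$ and $(E/r)(1+\delta-\sum_xw_x)$, we obtain $\limsup r\eps_r\le(1+\delta)E$.
\end{proof}

\subsection{The lower bound}
We rescale the certificates near $x$ and pass to a limit. Use linear coordinates $(w,\eta)$, where $w$ is the orthogonal projection of $z-x$ on $H_x$ and $\eta_j=\partial h_j(x)(z-x)$. To \emph{rescale} a function means to evaluate it at $(w/\sqrt r,\eta/r)$. The rescalings of $r(h_1,\ldots,h_l)$ converge to
\[\widehat h(w,\eta)=2\re\eta+2\re Q(w)+L(w),\]
where $Q$ is a vector of holomorphic quadratic forms and $\xi\cdot L=L_\xi$. The rescaled sets $K$ converge smoothly on compact sets to the quadric $\widehat K=\{\widehat h=0\}$, which is a graph over $(w,\im\eta)$.

Let $r\to\infty$ along a subsequence. We call $P_r\in\C[z]$ \emph{tame} if $\deg P_r\le r$ and
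\begin{enumerate}
\item[(T1)] $|P_r|\le C(1+\sqrt{rt})$ on a fixed neighborhood of $x$ in $K$;
\item[(T2)] $|P_r(z_r)|\le e^{o(r)}$ whenever $\dist(z_r,K)\to0$.
\end{enumerate}
By Lemma \ref{lem:growth}(b), the rescalings of a tame sequence have a subsequence converging locally uniformly to an entire function $F$, and
\begin{equation}\label{bound}
|F|\le C(1+\|w\|)e^{C\|\widehat h\|}.
\end{equation}
The \emph{spectrum} of a bounded function of $\tau\in\R^l$ is the support of its Fourier transform, normalized so that $e^{\ii\xi\cdot\tau}$ has spectrum $\{\xi\}$.

\begin{lemma}\label{lem:spec}
For every such $F$ and every $w$, the spectrum of $\tau\mapsto F(w,\ii\tau)$ lies in the closure of $\Xi_x$.
\end{lemma}
\begin{proof}
Let $\xi$ be in the spectrum, and let $\theta>0$. We turn $P_r$ into a polynomial that peaks at $x$.

\emph{Step 1: a cutoff.} On $K$ we have $\re\eta_j=O(t)$. So for a large fixed $N$, the polynomials $\varpi_j=\varpi_0^N(1+\eta_j)$ satisfy $|\varpi_j|\le e^{-ct}$ on $K$. Their differentials $a_j=\frac N2\eta_1+\eta_j$, $1\le j\le l$, are independent. With $s=\lfloor\theta r\rfloor$, put
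\[\pi_r=\prod_{j=1}^l\Bigl(\frac1s\sum_{i=s}^{2s-1}\varpi_j^i\Bigr).\]
Its rescalings converge to $\pi=\prod_j\int_1^2e^{\theta ya_j}\,dy$. On $\widehat K$, each $\re a_j$ is a negative definite quadratic form in $w$, and the $\im a_j$ determine $\im\eta$. Hence $|\pi|$ has a unique maximum on $\widehat K$, at the origin, and this maximum is nondegenerate.

For $C'>0$, let $K_r(C')=\{z\mid\dist(z,K)\le C'(1/r+\sqrt{t/r})\}$. On this set, in the original coordinates and for large $r$,
\begin{equation}\label{region}
|P_r|\le C_\delta e^{\delta rt}\quad\text{for every }\delta>0,\qquad|\pi_r|\le\frac{Ce^{-crt}}{1+r\|\eta\|}.
\end{equation}
The first bound follows from Lemma \ref{lem:growth}(b) near $x$ and from (T2) elsewhere. For the second, use $|\varpi_j|\le e^{C/r-ct}$, sum the geometric series, and note that $\max_j|1-\varpi_j|\ge c\|\eta\|$ near $x$.

\emph{Step 2: isolating the frequency.} Choose a Schwartz function $\chi$ with spectrum in the ball $B(\xi,\theta)$ such that
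\[F'(w,\eta)=\int\chi(\tau)F(w,\eta-\ii\tau)\,d\tau\]
is not identically zero. A nonzero entire function cannot vanish on $\widehat K$. By \eqref{bound} and \eqref{region}, $F'\pi$ tends to zero at infinity on $\widehat K$. So $|F'\pi|$ attains a positive maximum there, say at $(w_0,\eta_0)$. The complex affine map
\[A(w,\eta)=\bigl(w+w_0,\ \eta+\eta_0-2Q(w,w_0)-L(w,\ol w_0)\bigr)\]
preserves $\widehat K$ and sends the origin to this point. Let $A_r$ be the same map in the original coordinates.

Both $A_r$ and the translations $\eta\mapsto\eta-\ii\tau/r$ with $\|\tau\|\le\sqrt r$ move points of a bounded set by $O(r^{-1/2})$. They change $\re\eta$, and hence each $h_j$, by $O(1/r+\sqrt{t/r})$. Near $x$, the distance to $K$ is comparable to $\|h\|$; away from $x$, $\sqrt{t/r}$ is comparable to $r^{-1/2}$. Therefore these maps send $K_r(C')$ into some $K_r(C'')$, and they change $\sqrt{rt}$ by $O(1)$. It follows that
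\[P_r'=\int_{\|\tau\|\le\sqrt r}\chi(\tau)P_r(w,\eta-\ii\tau/r)\,d\tau\]
also satisfies the first bound in \eqref{region}. Its rescalings converge to $F'$ by dominated convergence.

\emph{Step 3: a peak polynomial.} Let $p_r=\bigl((P_r'\pi_r)\circ A_r\bigr)\pi_r^2$, normalized by $p_r(x)=1$. Its degree is at most $(1+C_1\theta)r$, with $C_1$ independent of $\theta$. On $K$,
\begin{equation}\label{decay}
|p_r|\le Ce^{-crt}(1+r\|\eta\|)^{-2}.
\end{equation}
Its rescalings converge to a multiple $\widetilde F$ of $((F'\pi)\circ A)\pi^2$. On $\widehat K$, the function $|\widetilde F|$ has a unique, nondegenerate maximum $\widetilde F(0)=1$. So we can choose complex linear forms $\ell_r$, tending to zero in the rescaled coordinates, such that $x$ is a critical point of $|(1-\ell_r)p_r|$ on $K$. Smooth convergence on compact sets and \eqref{decay} show that $(1-\ell_r)p_r$ peaks at $x$ for large $r$. Hence $\partial_\eta\widetilde F(0)/(1+C_1\theta)$ lies in the closure of $\Xi_x$.

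The function $\tau\mapsto e^{-\ii\xi\cdot\tau}\widetilde F(0,\ii\tau)$ is bounded by $1$. Its spectrum lies in $B(0,C_2\theta)$, with $C_2$ independent of $\theta$. Bernstein's inequality gives $\|\partial_\eta\widetilde F(0)-\xi\|\le C_2\theta$. Now let $\theta\to0$.
\end{proof}

By a \emph{positive kernel} we mean a positive semidefinite kernel $\sigma(w,\ol{w'})$ that is entire in $w$ and $\ol{w'}$. The next lemma tests such kernels against a Gaussian state (cf.\ \cite{Hol}), for several Hermitian forms at once.

\begin{lemma}\label{lem:gauss}
Let $q$ be a real quadratic form and $E\in\R$. Suppose that
\[q(w)+E=\sum_{i=1}^Ne^{-L_i(w)}\sigma_i(w,\ol w),\]
with Hermitian forms $L_i\succ0$ and positive kernels $\sigma_i$. Let $0<\kappa<1$, and let $\Gamma$ be a linear functional on real quadratic forms such that $\Gamma(|a+\ol b|^2)\ge-\kappa\|b\|_{L_i}^2$ for all $a,b,i$. Then $E+\Gamma(q)\ge0$.
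\end{lemma}
\begin{proof}
Fix $i$, and take coordinates with $L_i=\|\cdot\|^2$. Complexify $\Gamma$ and put $\mathbf G=\Gamma(vv^*)$, where $v=(w,\ol w)$. The hypothesis says that $\mathbf G+\kappa\diag(0,I)\succeq0$. By conjugation, also $\mathbf G+\kappa\diag(I,0)\succeq0$. Hence $\mathbf G+\frac\kappa2I\succeq0$.

Let $U,V$ be independent centered Gaussian vectors such that $(U,\ol U)$ and $(V,\ol V)$ have covariance matrices $\mathbf G+\frac\kappa2I$ and $\frac\kappa2I$. Put $W=U+V$ and $W'=U-V$. For each quadratic monomial in $(w,\ol w)$, its expectation at $(W,\ol{W'})$ equals its value under $\Gamma$.

Let $F_i(w,\ol{w'})=e^{-\langle w,w'\rangle}\sigma_i(w,\ol{w'})$. On the diagonal, $0\le F_i\le q+E$. By the Cauchy--Schwarz inequality,
\[|F_i(w,\ol{w'})|\le C(1+\|w\|)(1+\|w'\|)e^{\|w-w'\|^2/2}.\]
The density of $V$ is proportional to $e^{-2\|V\|^2/\kappa}$, and $\kappa<1$. So $\Phi_i(y)=\EE F_i(yW,y\ol{W'})$ is holomorphic near $[-1,1]$. By Wick's formula, each Taylor coefficient of $\Phi_i$ at $0$ is obtained from $F_i$ by a linear functional that depends only on $\Gamma$. Since $\sum_iF_i=q+E$, analytic continuation gives
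\[\sum_i\Phi_i(y)=E+y^2\Gamma(q),\qquad y\in[-1,1].\]

It remains to show that $\Phi_i(1)\ge0$. Gaussian integration gives
\[\EE\bigl[e^{-\langle W,W'\rangle}e^{a\cdot W}\,\ol{e^{a'\cdot W'}}\bigr]
=\det(I+\mathbf G)^{-1/2}\,e^{\phi(a)}\,\ol{e^{\phi(a')}}\,e^{a^{\intercal}P\ol{a'}}.\]
Here $\phi$ is a holomorphic quadratic form, and $P$ is the upper left block of $I-(I+\mathbf G)^{-1}$. The square root is positive, since $I+y\mathbf G\succ0$ for $0\le y\le1$. From $I+\mathbf G\succeq\diag(I,(1-\kappa)I)$ we get $P\succeq0$. So the right-hand side is a positive kernel in $(a,a')$. Differentiating at $0$ yields
\[\EE\bigl[e^{-\langle W,W'\rangle}g(W)\ol{g(W')}\bigr]\ge0\quad\text{for every polynomial }g.\]
Finally, $\sigma_i=\langle g(w),g(w')\rangle$ for an entire Hilbert space valued map $g$ with $\|g(w)\|\le C(1+\|w\|)e^{\|w\|^2/2}$. The Fej\'er means of its homogeneous expansion are polynomials that obey the same bound. Dominated convergence completes the proof.
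\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:const}]
Let $E>\liminf r\eps_r$ and $q=q_x|_{H_x}$. We show that $E\ge E_x(q)$. Along a subsequence, $f+E/r$ has a representation in $M_r$, with HSOS multipliers $\sigma_i$. Put $\sigma^{(r)}=r\sum_{i=0}^mg_i(x)\sigma_i$.

\emph{Step 1: growth.} The function $(\sigma^{(r)})^{1/2}$ clearly satisfies (T1). To prove (T2), let $u$ be the upper semicontinuous regularization of $\limsup\frac1r\log\sigma^{(r)}$. Near each point of $K^\circ$ we have $\sigma^{(r)}=O(r)$ on $K$. By Lemma \ref{lem:growth}, $u$ is plurisubharmonic and $u\le0$ on $K^\circ$. By the curve selection lemma, each point of $K$ is the endpoint of a real analytic arc in $K^\circ$. Complexify this arc. A real segment is not thin at its endpoint, so $u\le0$ on $K$. Hartogs' lemma now gives (T2).

\emph{Step 2: the limit kernel.} Along a further subsequence, the rescaled polarizations of $\sigma^{(r)}$ converge to a positive kernel in $(w,\eta)$ and $(w',\eta')$. Its diagonal equals $q(w)+E$ on $\widehat K$, and it obeys \eqref{bound} in both arguments. For fixed $(w',\eta')$ it is the limit of a tame sequence, by \eqref{cs}. So Lemma \ref{lem:spec} applies to it.

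Average the kernel over the shifts $(\eta,\eta')\mapsto(\eta+\ii\tau,\eta'+\ii\tau)$ with $\tau$ in growing cubes, and take a subsequential limit. This preserves positivity, the bounds, the spectral condition, and the values on $\widehat K$. The new kernel is invariant under these shifts. By Bochner's theorem it has the form
\[\int e^{\xi\cdot(\eta+\ol{\eta'})}\,d\mu_{w,w'}(\xi),\]
where the measures $\mu_{w,w'}$ are supported in the compact closure of $\Xi_x$. Moreover, $\int\chi\,d\mu_{w,w'}$ is a positive kernel for each continuous $\chi\ge0$; holomorphy follows by approximating $\chi$ with trigonometric polynomials. Restricting to $\widehat K$ gives
\[q(w)+E=\int e^{-L_\xi(w)}\bigl|e^{-\xi\cdot Q(w)}\bigr|^2\,d\mu_{w,w}(\xi).\]

Fix a rational $\theta>0$. Take a finite continuous partition of unity $(\chi_i)$ on the closure of $\Xi_x$, and points $\xi^i\in\Xi_x$, such that
\[L_\xi\preceq L_i:=L_{\xi^i}+\theta\|\cdot\|^2\quad\text{on the support of }\chi_i.\]
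There $e^{L_i-L_\xi}$ is a positive kernel, and products of positive kernels are positive. Hence $q+E$ has a decomposition as in Lemma \ref{lem:gauss}.

\emph{Step 3: duality.} Since $E_x$ is sublinear and $q$ is positive definite, there is a linear functional $\Gamma_0$ with $-\Gamma_0\le E_x$ and $-\Gamma_0(q)=E_x(q)$. The point $(\xi^i+\theta e_1)/(1+\theta)$ lies in $\Xi_x$, so
\[\Gamma_0(|a+\ol b|^2)\ge-(1+\theta)\|b\|^2_{L_i}.\]
Lemma \ref{lem:gauss} with $\Gamma=\Gamma_0/(1+2\theta)$ gives $E\ge E_x(q)/(1+2\theta)$. Now let $\theta\to0$.
\end{proof}

On the sphere, the formula reduces to a Bogoliubov energy of the kind found in \cite{LNSS}.

\begin{corollary}\label{cor:sphere}
Suppose that $h_1$ is the only constraint. Let $\mathbf q$ and $\Omega$ be the matrices of $q$ and of multiplication by $\ii$ in a real orthonormal basis of $H_x$. Then, with $\|\cdot\|_*$ the nuclear norm,
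\[E_x(q)=\tfrac14\bigl(\tr\mathbf q-\|\mathbf q^{1/2}\Omega\,\mathbf q^{1/2}\|_*\bigr).\]
\end{corollary}
\begin{proof}
Bernstein's inequality on the circle $\Sp\cap\C x$ shows that $\xi=1$ is the largest element of $\Xi_x$. So we may take all Levi forms in \eqref{energy} equal to $\|\cdot\|^2$. Let $v_i$ be the coefficient vector of $a_i+\ol{b_i}$ in the real basis. The possible matrices $\sum_iv_iv_i^*$ are $\mathbf q^{1/2}(I+\ii A)\mathbf q^{1/2}$, where $A$ is a real antisymmetric contraction. Up to the sign of $A$, the cost is $\frac14(\tr\mathbf q+\tr(A\mathbf q^{1/2}\Omega\mathbf q^{1/2}))$. Minimizing over $A$ gives the formula.
\end{proof}

\begin{example}
Let $n=2$, $x=(1,0)$, $\mu\ge2$, and
\[f=\|z-x\|^2+\tfrac14(z_2^\mu+\ol z_2^\mu).\]
On $\Sp$, the point $x$ is the only minimizer, and it is nondegenerate. We have $\s_x=(z_1-1)$ and $f^x=z_2^\mu/4$, so $\eps_r=\Theta(r^{1-\mu})$. Thus every exponent in Theorem \ref{thm:order} occurs.

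Now take $\mu=2$. Then $\mathbf q=\diag(3/2,1/2)$, and $r\eps_r\to(2-\sqrt3)/4$. Adding the constraint $\re(z_2-z_2^2)=0$ gives $\s_x=(z_1-1,z_2-z_2^2)$, and so $\eps_r=e^{-\Theta(r)}$. Adding $\re z_2=0$ instead gives finite convergence.
\end{example}

\section{Generic problems}
Fix $h_1$, a degree at least two for $f$, and positive degrees for the other constraints. The coefficients may be complex, or may all be required to be real as in \cite{WM}. In either class, \emph{generic} means outside a proper real algebraic subset of the space of data.

\begin{theorem}\label{thm:gen}
For generic data with $K\ne\emptyset$, all minimizers are nondegenerate, and the following hold.
\begin{enumerate}[(1)]
\item If some minimizer has fewer than $n$ active constraints, then $\eps_r=\Theta(1/r)$.
\item If not, but some minimizer has exactly $n$ active constraints, not all of degree one, then $\eps_r=e^{-\Theta(r)}$.
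\item In all other cases the hierarchy converges finitely.
\end{enumerate}
\end{theorem}
\begin{proof}
In this proof $f^x$ stands for $f(z,\ol x)-f(x)$. By Sard's theorem applied to the constant terms, the differentials of the active constraints are generically independent at every feasible point. So all minimizers have multipliers.

Fix a set of $k$ constraints containing all $h_j$. Consider the semialgebraic set of triples $(\text{data},x,\lambda)$ with $\psi_i(x)=0$ and $df(x)=\sum_i\lambda_id\psi_i(x)$. The pair $(x,\lambda)\in\Sp\times\R^k$ has $2n-1+k$ parameters. It imposes $k-1+2n$ independent affine conditions on the data. So the set of triples has the same dimension as the space of data. For real coefficients we treat real and nonreal $x$ separately; for real $x$ the same count holds with $n$ in place of $2n$. It therefore suffices to prove that the required properties are generic in the affine fiber over each $(x,\lambda)$.

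In this fiber, $\psi_2^x,\ldots,\psi_k^x$ are arbitrary elements of $\m_x$ of the given degrees. For complex coefficients, this follows from $(p+\ol p)^x=p$ for $p\in\m_x$. For real coefficients and nonreal $x$, the vector $v$ of monomials at $x$ has independent real and imaginary parts. The equation $A\ol v=y$ then has a real symmetric solution $A$ whenever $v^\intercal y=0$. For real coefficients and real $x$, we obtain all real elements of $\m_x$, which are Zariski dense.

It follows that (A4) is generic. Apply the theorems of Bertini and B\'ezout on the hyperplane $h_1^x=0$. If $k>n$, then generically $\s_x=\m_x$. If $k=n$, then generically $\s_x$ is the ideal of $\prod_i\deg\psi_i$ distinct points.

Within the fiber, we can add to $f^x$ any quadratic element of $\m_x^2$ (any real one in the last case above). So generically $\nu_x=2$ when $k<n$. Likewise, $f^x\notin\s_x$ when $k=n$ and $\prod_i\deg\psi_i>1$.

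We can also add multiples of $\sum|p|^2$ to $f$, where $p$ runs over a basis of the polynomials in $\m_x$ of degree at most two, with real coefficients if required. This sum has positive definite Hessian at $x$. So $q_x|_{T_x}$ is generically nonsingular, which gives (A3) at a minimizer. Finally, the triples with some $\lambda_i=0$ form a set of smaller dimension, which gives (A2). Theorem \ref{thm:order} now applies.
\end{proof}

\section{Application to the Mordell inequality}
Let $V(z)=\prod_{i<j}(z_i-z_j)$. Mordell's problem, in the form used in \cite{WM}, is to maximize $|V|^2$ over the sphere $\|z\|^2=n$ of the space $\{\sum_iz_i=0\}$. The case $n=5$ was recently solved by other methods \cite{Wang5,XDY}. A linear change of variables, which does not affect the hierarchy, puts the problem in the form \eqref{cpop}. The bounds reported in \cite{WM} for $n=3,4$ approach the optimum slowly. We show that no relaxation order reaches it.

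\begin{corollary}
For Mordell's problem, $\eps_r=\Theta(1/r)$ for every $n\ge4$, and $\eps_r\ge c/r^2$ for $n=3$.
\end{corollary}
\begin{proof}
Lemma \ref{lem:sphere} gives the upper bound. By Proposition \ref{prop:lower}(a), it suffices to find the contact order at a maximizer $x$. This is the vanishing order of $V-V(x)$ on $x+H_x$. For $n=3$, discrete Fourier coordinates turn $V$ into a multiple of $a^3-b^3$ on the sphere $|a|^2+|b|^2=1$. At the maximizer $(1,0)$ the order is $3$.

Let $n\ge4$. The negative Hessian of $\log V$ at $x$ is the bilinear form
\[B(v,v')=\sum_{i<j}\frac{(v_i-v_j)(v_i'-v_j')}{(x_i-x_j)^2}.\]
It annihilates $(1,\ldots,1)$. By the Lagrange condition, $B(x,\cdot)=d\log V(x)$ is a multiple of $\langle\cdot,x\rangle$. Suppose $\nu_x>2$. Then $B$ vanishes on $H_x$, so $B(v,v')=\gamma\langle v,x\rangle\langle v',x\rangle$ on $\C^n$ for some $\gamma$. Thus $(x_i-x_j)^{-2}=-\gamma\ol x_i\ol x_j$ for $i\ne j$. The three nonzero numbers
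\[(x_1-x_2)(x_3-x_4),\qquad(x_1-x_3)(x_4-x_2),\qquad(x_1-x_4)(x_2-x_3)\]
then have equal squares. This is impossible, because their sum is zero. Hence $\nu_x=2$.
\end{proof}

\section{Conclusions}
Under the standard optimality conditions and the rank condition (A4), the accuracy of the moment-HSOS hierarchy is decided by the Segre varieties of the minimizers. This bears on the question in \cite{WM} of when a complex formulation should be preferred to a real one. For generic data of degree at least two in $n\ge2$ variables, the smaller semidefinite programs retain finite convergence exactly when more than $n$ constraints are active at every minimizer.

We have not determined the leading constant when inequalities are active or when $3\le\nu<\infty$, nor the base of the exponential rate. When $K^\circ=\emptyset$, Theorem \ref{thm:order}(2) excludes an exact certificate but gives no lower bound on the error. For infinite sets of minimizers, such as those caused by phase symmetry, our lower bounds remain valid, while matching upper bounds are open in general.

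\begin{thebibliography}{99}\small
\bibitem{BL} A. T. Blomenhofer and M. Laurent, \emph{Moment-sos and spectral hierarchies for polynomial optimization on the sphere and quantum de Finetti theorems}, arXiv:2412.13191.
\bibitem{BSS} S. Burgdorf, C. Scheiderer, and M. Schweighofer, \emph{Pure states, nonnegative polynomials and sums of squares}, Comment. Math. Helv., 87 (2012); arXiv:0905.4161.
\bibitem{CD} D. W. Catlin and J. P. D'Angelo, \emph{A stabilization theorem for Hermitian forms and applications to holomorphic mappings}, Math. Res. Lett., 3 (1996).
\bibitem{CKMR} M. Christandl, R. K\"onig, G. Mitchison, and R. Renner, \emph{One-and-a-half quantum de Finetti theorems}, Comm. Math. Phys., 273 (2007).
\bibitem{DA} J. P. D'Angelo, \emph{Hermitian analogues of Hilbert's 17-th problem}, Adv. Math., 226 (2011).
\bibitem{DP} J. P. D'Angelo and M. Putinar, \emph{Polynomial optimization on odd-dimensional spheres}, in Emerging Applications of Algebraic Geometry, Springer, 2009.
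\bibitem{Hol} A. S. Holevo, \emph{Probabilistic and Statistical Aspects of Quantum Theory}, North-Holland, 1982.
\bibitem{JM} C. Josz and D. K. Molzahn, \emph{Lasserre hierarchy for large scale polynomial optimization in real and complex variables}, SIAM J. Optim., 28 (2018).
\bibitem{Kli} M. Klimek, \emph{Pluripotential Theory}, Oxford University Press, 1991.
\bibitem{Las} J. B. Lasserre, \emph{Global optimization with polynomials and the problem of moments}, SIAM J. Optim., 11 (2001).
\bibitem{LNSS} M. Lewin, P. T. Nam, S. Serfaty, and J. P. Solovej, \emph{Bogoliubov spectrum of interacting Bose gases}, Comm. Pure Appl. Math., 68 (2015).
\bibitem{LJ} B. Lovitz and N. Johnston, \emph{A hierarchy of eigencomputations for polynomial optimization on the sphere}, arXiv:2310.17827.
\bibitem{Mar} M. Marshall, \emph{Representations of non-negative polynomials, degree bounds and applications to optimization}, Canad. J. Math., 61 (2009).
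\bibitem{Nie} J. Nie, \emph{Optimality conditions and finite convergence of Lasserre's hierarchy}, Math. Program., 146 (2014).
\bibitem{PS} M. Putinar and C. Scheiderer, \emph{Quillen property of real algebraic varieties}, arXiv:1304.0947.
\bibitem{Qui} D. G. Quillen, \emph{On the representation of Hermitian forms as sums of squares}, Invent. Math., 5 (1968).
\bibitem{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{Rez} B. Reznick, \emph{Uniform denominators in Hilbert's seventeenth problem}, Math. Z., 220 (1995).
\bibitem{TY} W.-K. To and S.-K. Yeung, \emph{Effective isometric embeddings for certain Hermitian holomorphic line bundles}, J. London Math. Soc., 73 (2006).
\bibitem{Wang} J. Wang, \emph{Strengthened complex moment hierarchies and finite convergence over spheres}, arXiv:2404.07125.
\bibitem{Wang5} J. Wang, \emph{The five-point case of Mordell's discriminant inequality}, arXiv:2610.00358.
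\bibitem{WM} J. Wang and V. Magron, \emph{A real moment-HSOS hierarchy for complex polynomial optimization with real coefficients}, arXiv:2308.14631.
\bibitem{XDY} T. Xu, G. Dou, and W. Yu, \emph{On the five-point case of Mordell's problem}, arXiv:2610.12504.
\end{thebibliography}
\end{document}
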